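\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\begin{document}
\title{Non-uniqueness of Smooth Equilibrium Strategies in Mean-Variance Investment Problems with a Common Stock}
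\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider time-consistent mean-variance investors who trade one Black--Scholes stock up to a fixed or random horizon, and ask whether the known affine feedback strategy is the only equilibrium. In the model of Bj\"ork, Murgoci and Zhou the answer is negative on every finite horizon, once the feedback may depend on the stock price as well as on wealth. There is a continuum of equilibria that are $C^\infty$ for positive wealth and solve the extended Hamilton-Jacobi-Bellman (HJB) system classically. They are small perturbations of the affine strategy and merge with it at a finite time. We prove the same for the $n$-agent game of Liang, Xiong and Yang, with feedback in time and wealth only. For this it suffices that the interest rate is zero, the horizon is bounded with a smooth hazard rate, constant and wealth-dependent risk aversions both occur, and only agents with constant risk aversion have relative concerns. Under an exponential horizon, zero interest and constant risk aversion, even a single investor who observes only her wealth has a continuum of equilibria when the squared Sharpe ratio exceeds twice the hazard rate.

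\medskip
\noindent\textit{MSC2020 Codes}: Primary 91G10, 93E20. Secondary 35A02, 35K65, 91A15.

\medskip
\noindent\textit{Keywords}: mean-variance criterion; time inconsistency; non-uniqueness; extended HJB system; random horizon; state-dependent risk aversion
\end{abstract}

\section{Introduction}

Dynamic programming does not apply to the mean-variance (MV) criterion, because conditional variances have no tower property. One may optimize once and commit to the result, as in Zhou and Li \cite{ZL}. One may instead follow Strotz \cite{St} and look for a subgame-perfect equilibrium among the investor's successive selves. The second approach rests on backward induction. For one investor with finitely many trading dates and independent returns, each self solves a strictly concave problem, and the equilibrium is unique. In continuous time, the induction is replaced by the extended HJB system of Bj\"ork, Khapko and Murgoci \cite{BKM}, who left its well-posedness open.

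The MV system is usually solved with an affine ansatz. Basak and Chabakauri \cite{BC} treated constant risk aversion, and Bj\"ork, Murgoci and Zhou \cite{BMZ} treated risk tolerance proportional to wealth. Landriault et al.\ \cite{LLLY} introduced a random horizon. Relative concerns in the manner of Lacker and Zariphopoulou \cite{LZ} were added by Guan and Hu \cite{GH}. Liang, Xiong and Yang \cite{LXY} combined competition, a random horizon and state-dependent risk aversion. For an exponential horizon they reduce the slope of a best response to a cubic equation, and they select among its roots by the value of the objective.

Much less is known outside the affine class. Hu, Jin and Zhou \cite{HJZ} proved uniqueness of open-loop MV equilibria, while Wang \cite{W} recorded closed-loop uniqueness as unresolved. Lei, Pun and Tang \cite{LPT} proved well-posedness of the equations for the myopic and hedging demands in factor models. For controlled diffusions, Lei and Pun \cite{LP} obtained local well-posedness of the equilibrium HJB equation. For costs depending on the initial time, L\"u, Ma and Wang \cite{LMW1} proved global well-posedness under uniform ellipticity. The closest result to ours is their \cite[Theorem 2.12]{LMW2}: without ellipticity, for each non-multiplicative discount function, one can choose smooth dynamics and costs that admit different classical solutions. In the MV problem the data are fixed in advance, and that theorem does not apply.

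In this paper, we show that backward induction fails for smooth solutions of standard MV models with constant market coefficients. The starting point is a feature of \cite{LXY}: an agent's feedback may use a competitor's wealth. If both agents hold the same stock, some combination of their states can have a volatility that vanishes at one instant. We build non-affine equilibria that oscillate in this combination and disappear at that instant.

There are three contributions. First, we prove a general non-uniqueness theorem on finite time intervals (Theorem \ref{th:main}). It gives a continuum of smooth equilibria in the model of \cite{BMZ}, with feedback in time, wealth and the stock price. It does the same for constant risk aversion at zero interest, if the investor also observes the gains of a deterministic investment plan.

Second, we obtain such equilibria in the game of \cite{LXY} over a bounded horizon, with no added state variable. We need two agents whose risk tolerances have different slopes; the exact conditions are in Corollary \ref{cor:game}. For a fixed horizon and an agent with constant risk aversion, the new equilibria Pareto dominate the affine one at time zero.

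Finally, for an exponential horizon, we show that a nonzero stationary affine strategy is never isolated when the stock price is observed. With constant risk aversion, observing the price is unnecessary if the squared Sharpe ratio exceeds twice the hazard rate.

All results assume a common stock. Agents with wealth-dependent risk aversion have no relative concerns, and the interest rate is zero unless every risk tolerance is proportional to wealth. The new equilibria are small perturbations of the affine one. We make no non-uniqueness claim for one investor on a bounded horizon who observes only her wealth, or for bounded-horizon games in wealth feedback where all risk aversions are constant.

The method draws on ideas from partial differential equations. Building a non-unique solution from waves of increasing frequency goes back to Pli\'s \cite{Pl}, and M\'etivier \cite{Me} showed that uniqueness can fail for analytic nonlinear systems. Cancelling low frequencies by products of high ones is the principle of convex integration \cite{DS}, and a cascade from high to low frequencies drives the Navier--Stokes example of \cite{CP}. We use no theorem from these works.

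Section \ref{sec:game} sets up the game and gives a verification theorem. Section \ref{sec:main} states the results. The longer proofs are in the appendices.

\section{The $n$-agent game}\label{sec:game}

Subsection \ref{sub:model} describes the model. Subsection \ref{sub:best} reduces the equilibrium condition to a system in one space variable, and Subsection \ref{sub:pert} expands this system around its affine solution.

\subsection{Model formulation}\label{sub:model}

Let $B$ be a one-dimensional Brownian motion. There are $n\ge1$ agents, a bond with rate $r\ge0$, and a stock with $\dd S=S(b\,\dd t+\sigma\,\dd B)$, where $b>r$ and $\sigma>0$. Put $\theta=(b-r)/\sigma$. If agent $i$ holds the amount $\pi_i$ in the stock, her wealth satisfies
\[
\dd X_i=rX_i\,\dd t+\sigma\pi_i(\theta\,\dd t+\dd B).
\]
This is the market of \cite{LXY} with identical stocks and no idiosyncratic noise.

The horizon is $\tau=\tau_0\wedge T$, where $T\in(0,\infty]$. The time $\tau_0$ is independent of $B$ and has a $C^\infty$ hazard rate $\lambda:[0,\infty)\to[0,\infty)$. We assume $\tau<\infty$ almost surely. A fixed horizon corresponds to $\lambda\equiv0$.

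A bar denotes the average over the agents. Let $Z_i=X_i-\phi_i\bar X$ with $\phi_i\in[0,1]$. At time $t$, agent $i$ evaluates
\[
J_i=(\mu_{i1}x_i+\mu_{i2})\,\E_t[Z_i(\tau)]-\gamma_i\operatorname{Var}_t[Z_i(\tau)].
\]
The conditioning is on the current state and on $\tau>t$. Here $\gamma_i>0$, and $\mu_{i1},\mu_{i2}\ge0$ are not both zero. The following assumption holds throughout.

\begin{assumption}\label{as:1}
We have $\bar\phi<1$, and $\phi_i\mu_{i1}=r\mu_{i2}=0$ for every $i$.
\end{assumption}

Define the risk tolerance and its slope by
\[
R_i=\frac{\mu_{i1}z_i+\mu_{i2}}{2\gamma_i},\qquad \kappa_i=\frac{\mu_{i1}}{2\gamma_i}.
\]
By Assumption \ref{as:1}, the weight of the mean in $J_i$ is $2\gamma_iR_i$. Also $rz_i=\varrho_iR_i$, where $\varrho_i=r/\kappa_i$ if $r>0$ and $\varrho_i=0$ otherwise. Let $\Lambda_i=\kappa_i^{-1}\log|R_i|$ if $\kappa_i>0$, and $\Lambda_i=z_i/R_i$ if $\kappa_i=0$. When $\sigma(\pi_i-\phi_i\bar\pi)=R_iv_i$, we have
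\begin{equation}\label{eq:Z}
\dd Z_i=R_i\big[(\varrho_i+\theta v_i)\dd t+v_i\,\dd B\big],\qquad
\dd\Lambda_i=\big(\varrho_i+\theta v_i-\tfrac12\kappa_iv_i^2\big)\dd t+v_i\,\dd B.
\end{equation}
Since $\bar\phi<1$, the numbers $R_iv_i$ determine $(\pi_1,\dots,\pi_n)$ linearly.

The state is the wealth vector, possibly together with one exogenous process such as $\log S$. A feedback profile is a Borel map from time and state to $(\pi_1,\dots,\pi_n)$.

\begin{definition}[Equilibrium]
Given a feedback profile $\widehat\pi$, let $\pi^\epsilon$ be the profile in which agent $i$ holds a constant amount on $[t,t+\epsilon)$ and all other decisions follow $\widehat\pi$. We call $\widehat\pi$ admissible if it and all such deviations give unique strong solutions with $\E_t|X(\tau)|^2<\infty$. An admissible profile is an equilibrium if
\[
\liminf_{\epsilon\downarrow0}\epsilon^{-1}\big(J_i(\widehat\pi)-J_i(\pi^\epsilon)\big)\ge0
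\]
for every agent, time $t<T$, state and constant amount.
\end{definition}

\subsection{Best responses}\label{sub:best}

Fix an agent and omit her index. An \emph{affine solution} is a smooth triple $(g_0,\Sigma_0,u)$ of functions of $t$ with two properties. Under $v=u(t)$, the conditional mean and variance of $Z(\tau)$ are $z+Rg_0$ and $R^2\Sigma_0$. Moreover, with $a=1+\kappa g_0$ and $\tilde a=a^2+\kappa^2\Sigma_0$,
\begin{equation}\label{eq:ode}
\begin{gathered}
-\dot g_0=(\varrho+\theta u)a-\lambda g_0,\qquad u=\theta(a-\kappa\Sigma_0)/\tilde a,\\
-\dot\Sigma_0=(2r+2\kappa\theta u+\kappa^2u^2-\lambda)\Sigma_0+u^2a^2+\lambda g_0^2 .
\end{gathered}
\end{equation}
Note that $a=\E_t[R(\tau)/R(t)]>0$. If $\kappa=0$, then $u\equiv\theta$.

For $T<\infty$ we obtain an affine solution by solving \eqref{eq:ode} backward from $g_0(T)=\Sigma_0(T)=0$. This solution does not blow up. Indeed, $\Sigma_0\ge0$ and $-\dot a=(r+\kappa\theta u-\lambda)a+\lambda$, so $a>0$ and $-\theta\le\kappa u\le\kappa\theta/a$. Hence $a\ge\exp(-\theta^2T-\int_0^T\lambda)$, and $u$, $g_0$, $\Sigma_0$ stay bounded. From \eqref{eq:ode},
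\begin{equation}\label{eq:uT}
u(T)=\theta,\qquad \dot u(T)=\theta\big[r+\theta^2\kappa(2+\kappa)\big].
\end{equation}
For $T=\infty$ we assume that an affine solution is given for each agent. We write $u_i$ for the function $u$ of agent $i$.

Agent 1 will condition on a \emph{signal} $Y$ satisfying $\dd Y=b_Y(t)\dd t+\sigma_Y(t)\dd B$, with smooth deterministic coefficients. We allow two kinds.
\begin{itemize}
\item An \emph{exogenous signal} is added to the state. An example is $Y=\log S$, with $\sigma_Y=\sigma$.
\item The \emph{competitor signal} is $Y=\Lambda_2$, where $\phi_2=0$ and $v_2=u_2$. Then $\sigma_Y=u_2$, and nothing is added to the state.
\end{itemize}
From now on, symbols without an index refer to agent 1. For $\nu\in\mathbb R$, define
\[
D=\Lambda-\nu Y-\int_0^t\big(\varrho+\theta u-\tfrac12\kappa u^2-\nu b_Y\big),\qquad m=u-\nu\sigma_Y .
\]
A state is \emph{regular} if $D$ is defined there, that is, if $R_1\neq0$ and, for the competitor signal, $R_2\ne0$. All states with positive wealth are regular. By \eqref{eq:Z}, $\dd D=\beta\,\dd t+\varsigma\,\dd B$, where
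\[
\beta=\theta(v-u)-\tfrac12\kappa(v^2-u^2),\qquad \varsigma=m+v-u .
\]
Thus $m$ is the volatility of $D$ under the affine strategy.

We look for a conditional mean $z+Rg(t,D)$ and a conditional variance $R^2\Sigma(t,D)$. Primes on functions denote derivatives in $D$. Put
\begin{align*}
\cA(v)&=(\varrho+\theta v)(1+\kappa g)+(\beta+\kappa v\varsigma)g'+\tfrac12\varsigma^2g'',\\
\cB(v)&=(2r+2\kappa\theta v+\kappa^2v^2)\Sigma+(\beta+2\kappa v\varsigma)\Sigma'+\tfrac12\varsigma^2\Sigma''+\big[v(1+\kappa g)+\varsigma g'\big]^2,
\end{align*}
and $\cH=\cA-\frac12\cB$. The extended HJB system becomes
\begin{equation}\label{eq:hjb}
-g_t=\cA(\widehat v)-\lambda g,\qquad
-\Sigma_t=\cB(\widehat v)+\lambda(g^2-\Sigma),\qquad
\cH(\widehat v)=\max_{v\in\mathbb R}\cH(v).
\end{equation}
For functions independent of $D$, this is \eqref{eq:ode}. The next theorem is proved in Appendix \ref{app:ver}.

\begin{theorem}[Verification theorem]\label{th:ver}
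Let $(g,\Sigma,\widehat v)$ be a smooth solution of \eqref{eq:hjb} that is $2\pi$-periodic in $D$. Suppose that one of the following holds.
\begin{itemize}
\item[$(1)$] For some finite $T_0\le T$, it is smooth up to $T_0$ and equals $(g_0,\Sigma_0,u)$ for $t\ge T_0$.
\item[$(2)$] $T=\infty$, the functions $\lambda,g_0,\Sigma_0,u$ are constant, $g$ and $\Sigma$ are bounded, and $|\widehat v-u|\le Ce^{-ct}$ for some $C,c>0$.
\end{itemize}
Define a profile by
\begin{equation}\label{eq:profile}
\sigma(\pi_1-\phi_1\bar\pi)=R_1\widehat v(t,D),\qquad
\sigma(\pi_i-\phi_i\bar\pi)=R_iu_i(t)\quad(i\ge2),
\end{equation}
with $u_1$ in place of $\widehat v$ at states that are not regular. Then this profile is an equilibrium. At regular states, $Z_1(\tau)$ has conditional mean $z+Rg$ and variance $R^2\Sigma$. The other agents have their affine values.
\end{theorem}

The choice $\widehat v=u_1$ gives an equilibrium as well, which we call the \emph{affine equilibrium}.

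\subsection{Perturbations of the affine solution}\label{sub:pert}

Let $s$ be reversed time, so that $\partial_s=-\partial_t$. Set
\[
w_1=g-g_0,\quad w_2=w_1-\tfrac12(\Sigma-\Sigma_0),\quad q=\widehat v-u,\quad
\alpha=\theta a/\tilde a,\quad \chi=u(a+\kappa).
\]
The value of agent 1 differs from her affine value by $2\gamma R^2w_2$. We write $[w]$ for a linear combination of $w_1,w_2$, and $[w,w']$ for one that may also contain $w_1',w_2'$. The coefficients are smooth functions of $(\lambda,m,u,g_0,\Sigma_0)$.

The Hamiltonian is quadratic in $v$, so $\cH(u+q)=\cH(u)+\ell q-\frac12Qq^2$. Differentiating $\cA$ and $\cB$ in $v$ and using the formula for $u$ gives
\begin{align*}
\ell&=\ell_1-(\kappa uw_1+mw_1')(\kappa w_1+w_1'),\\
\ell_1&=mw_2''-\big(\chi+m(a+\kappa)\big)w_1'+(\theta+\kappa u+2\kappa m)w_2'+[w],\\
Q&=\tilde a-w_2''+[w,w']+(\kappa w_1+w_1')^2 .
\end{align*}
If $w$ is small in $C^2$, then $Q>0$. In that case \eqref{eq:hjb} is equivalent to $q=\ell/Q$ and
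\begin{align*}
\partial_sw_1&=\tfrac12m^2w_1''+\kappa umw_1'+[w]
+q\big(\theta a+\kappa\theta w_1+(\theta+\kappa m)w_1'+mw_1''\big)+\tfrac12q^2(\kappa w_1'+w_1''),\\
\partial_sw_2&=\tfrac12m^2w_2''-\chi mw_1'+2\kappa umw_2'+[w]
+\frac{\ell^2}{2Q}-\tfrac12(\kappa uw_1+mw_1')^2-\tfrac12\lambda w_1^2 .
\end{align*}
We write this system as
\begin{equation}\label{eq:w}
\partial_sw=Lw+N(w),
\end{equation}
with linear part
\begin{equation}\label{eq:L}
\begin{aligned}
(Lw)_1&=\tfrac12m^2w_1''+\alpha\ell_1+\kappa umw_1'+[w],\\
(Lw)_2&=\tfrac12m^2w_2''-\chi mw_1'+2\kappa umw_2'+[w].
\end{aligned}
\end{equation}
The term $N$ is a rational function of $(w,w',w'')$ that vanishes to second order at the origin. Its quadratic part is $\cN(w,w)$, where $\cN$ is symmetric and bilinear, and
\begin{equation}\label{eq:N}
\begin{aligned}
\cN_1(w,w)&=\tilde a^{-1}\ell_1\big(mw_1''+\alpha w_2''+[w,w']\big)-\alpha(\kappa uw_1+mw_1')(\kappa w_1+w_1'),\\
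\cN_2(w,w)&=(2\tilde a)^{-1}\ell_1^2-\tfrac12(\kappa uw_1+mw_1')^2-\tfrac12\lambda w_1^2 .
\end{aligned}
\end{equation}

\section{Non-affine equilibrium strategies}\label{sec:main}

Subsection \ref{sub:finite} gives the general theorem, and Subsection \ref{sub:cases} applies it to the standard models. Subsection \ref{sub:exp} treats the exponential horizon.

\subsection{Non-uniqueness on a finite time interval}\label{sub:finite}

\begin{assumption}\label{as:2}
There are $\nu\in\mathbb R$ and a finite $T_0\in(0,T]$ such that $u_1(T_0)\ne0$ and the function $m=u_1-\nu\sigma_Y$ satisfies
\[
m\ne0\ \text{ on }[0,T_0),\qquad m(T_0)=0,\qquad \dot m(T_0)\ne0 .
\]
\end{assumption}

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, and let $\varepsilon>0$ and $d\in\mathbb N$. There is a continuum of equilibria of the form \eqref{eq:profile}, with $\widehat v=u_1(t)+q(t,D)$, that have the following properties.
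\begin{itemize}
\item[$(1)$] The function $q$ is $C^\infty$, is $2\pi$-periodic in $D$, and is not independent of $D$.
\item[$(2)$] $\|q\|_{C^d}\le\varepsilon$, and $q$ vanishes with all its derivatives for $t\ge T_0$.
\item[$(3)$] The corresponding $(g,\Sigma)$ is a $C^\infty$ solution of \eqref{eq:hjb}, and $\cH$ is strictly concave in $v$.
\item[$(4)$] No two of them give agent 1 the same value function.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
The effect is nonlinear. The linearized equation is an ordinary differential equation for each Fourier mode, so it has no nonzero periodic solution with zero data. However, with $s=T_0-t$, mode $k$ grows by a factor $e^{c\sqrt k}$ until $s$ is of order $k^{-1/2}$, and then decays. In our solutions, each mode is started by the product of two higher modes near their peak. The proof also gives $|q|\le|m|/2$. Hence $D$ is a nondegenerate diffusion before $T_0$, and from any regular state at time $0$ the agent departs from the affine rule with positive probability.
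\end{remark}

The next proposition shows that the construction needs a zero of $m$, and that the new equilibria can be better than the affine one. It is proved in Appendix \ref{app:prop}.

\begin{proposition}\label{pr}
\begin{itemize}
\item[$(1)$] Let $T_0\le T$ be finite and suppose that $m$ has no zero on $[0,T_0]$. Then the affine solution is the only smooth periodic solution of \eqref{eq:hjb} on $[0,T_0]$ with $(g,\Sigma)=(g_0,\Sigma_0)$ at $T_0$.
\item[$(2)$] In Theorem \ref{th:main}, suppose also that $\kappa_1=0$ and that $\lambda=0$ on $[0,T_0]$. Then the equilibria can be chosen so that, at time $0$ and every regular state, agent 1 has a strictly higher value than in the affine equilibrium. The values of the other agents are unchanged.
\end{itemize}
\end{proposition}

\subsection{The single-agent problem and the heterogeneous game}\label{sub:cases}

Assumption \ref{as:2} holds whenever $u_1$ and $\sigma_Y$ are linearly independent and have no common zero on a bounded interval $[0,T_1]$ with $T_1\le T$. To see this, note that $t\mapsto[u_1:\sigma_Y]$ is then a smooth nonconstant map into the projective line. By Sard's theorem, it attains a regular value $\nu$ different from $0$, from $\infty$ and from its initial value. Let $T_0$ be the first time at which $\nu$ is attained.

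\begin{corollary}[Wealth-dependent risk aversion]\label{cor:bmz}
Let $n=1$, $\phi_1=0$, $\mu_{11}>0$, $r\mu_{12}=0$ and $T<\infty$. For every smooth hazard rate, the conclusion of Theorem \ref{th:main} holds for some $T_0\le T$, with strategies that are functions of $(t,x,S)$.
\end{corollary}
\begin{proof}
Take $Y=\log S$. Then $\sigma_Y=\sigma>0$, and $u_1$ is not constant by \eqref{eq:uT}.
\end{proof}

The case $\mu_{12}=0$, $\lambda\equiv0$, $x>0$ is the problem of \cite{BMZ}. No restriction is placed on $T$, on $b>r\ge0$, on $\sigma$, or on the risk aversion.

\begin{corollary}[Feedback in wealth only]\label{cor:game}
Suppose that Assumption \ref{as:1} holds, $n\ge2$, $T<\infty$, $\phi_2=0$ and $\kappa_1\ne\kappa_2$. Suppose also that $u_1$ and $u_2$ have no common zero. This last condition is automatic if $\kappa_1\kappa_2=0$, and also if $r=0$ and $\lambda\equiv0$. Then the conclusion of Theorem \ref{th:main} holds for some $T_0\le T$, with strategies that are functions of $(t,x_1,\dots,x_n)$.
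\end{corollary}
\begin{proof}
Use the competitor signal. By \eqref{eq:uT}, $u_1$ and $u_2$ are linearly independent. It remains to check the two special cases. If $\kappa_i=0$, then $u_i\equiv\theta$. If $\kappa>0$, $r=0$ and $\lambda\equiv0$, then
\[
\kappa u/\theta=(\kappa a+a^2)/\tilde a-1,\qquad \dot a=-\kappa\theta ua,\qquad \dot{\tilde a}=-(2\kappa\theta u+\kappa^2u^2)\tilde a .
\]
So $\dot u$ is $u$ times a continuous function. Since $u(T)=\theta$, the function $u$ never vanishes.
\end{proof}

\begin{remark}
In \cite[Corollary 2.2]{LXY}, an agent with $\phi_i=0$ uses only her own wealth. Corollary \ref{cor:game} allows $\phi_1=\phi_2=0$, so in general this independence does not follow from the equilibrium condition. Proposition \ref{pr}(2) shows that selection by the largest value, proposed in \cite[Remark 2.5]{LXY} for affine strategies, can reject the affine equilibrium when applied to all smooth ones.
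\end{remark}

\begin{corollary}[Constant risk aversion]
Let $r=0$, $\bar\phi<1$, $\mu_{i1}=0$ for all $i$, and $\E\tau^2<\infty$. Add to the state the gains process $Y$ given by $\dd Y=t\,\dd S/S$. Then the conclusion of Theorem \ref{th:main} holds for every finite $T_0\in(0,T]$.
\end{corollary}
\begin{proof}
Each agent has an affine solution with $u_i\equiv\theta$. Since $\sigma_Y=\sigma t$, we may take $\nu=\theta/(\sigma T_0)$.
\end{proof}

\subsection{Exponential horizon}\label{sub:exp}

In the stationary setting of \cite{LLLY,LXY}, the function $m$ is constant and Assumption \ref{as:2} fails. Here non-uniqueness has a simpler, linear cause. Multiplicity on an infinite horizon is familiar from other time-inconsistent models; see \cite{KS}.

\begin{theorem}\label{th:exp}
Suppose that Assumption \ref{as:1} holds, $T=\infty$, $\lambda>0$ is constant, and each agent has a time-independent affine solution. Assume one of the following.
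\begin{itemize}
\item[$(1)$] $u_1\ne0$, and the signal is either $\log S$ or the competitor signal with $u_2\ne0$.
\item[$(2)$] $\kappa_1=0$ and $\theta^2>2\lambda$. In this case we take $\nu=0$ and use no signal.
\end{itemize}
Then there is $c>0$ such that, for every $\varepsilon>0$, there is a continuum of non-affine equilibria \eqref{eq:profile} with $\widehat v$ smooth and $|\widehat v-u_1|\le\varepsilon e^{-ct}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:exp}.
\end{proof}

\appendix

\section{Proof of Theorem \ref{th:ver}}\label{app:ver}

\noindent\textbf{Step 1. The wealth equations.}
Since $\partial_z(R\widehat v)=\kappa\widehat v+\widehat v'$, the function $R\widehat v$ is Lipschitz in $z$, uniformly in the signal and on bounded time intervals. The profile also has linear growth. The process that carries the signal solves an equation of its own, whether or not an agent deviates. For the competitor signal this process is $X_2$, and we use $\phi_2=0$. Given that process, the remaining equations are Lipschitz. They therefore have unique strong solutions, with moments of all orders on bounded intervals.

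Without a deviation, each $R_i$ is a multiple of a stochastic exponential. So the regular states and their complement are both invariant. On the complement the profile is affine.

\medskip\noindent\textbf{Step 2. The mean and the variance.}
For agent 1 at a regular state, put $G=z+Rg$ and $H=G^2+R^2\Sigma$. Let $\mathcal L^v$ be the generator of $(t,Z,D)$ under the control $v$. It\^o's formula and \eqref{eq:hjb} give
\begin{equation}\label{eq:GH}
\begin{aligned}
\mathcal L^vG+\lambda(z-G)&=R\,[\cA(v)-\cA(\widehat v)],\\
\mathcal L^vH+\lambda(z^2-H)&=R^2[\cB(v)-\cB(\widehat v)]+2GR\,[\cA(v)-\cA(\widehat v)].
\end{aligned}
\end{equation}
Take $v=\widehat v$ and apply It\^o's formula to $e^{-\int\lambda}G$ and $e^{-\int\lambda}H$. The stochastic integrals are martingales by Step 1. In case (1), we stop at $T_0$ and use the affine solution from then on. This gives $G=\E_tZ(\tau)$ and $H=\E_tZ(\tau)^2$.

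In case (2), the same conclusion follows once $e^{-\lambda t}\E Z(t)^2\to0$. If $\kappa=0$, the second moment grows polynomially. If $\kappa>0$, the integrable bound on $\widehat v-u$ gives
\[
\E R(t)^2\le C\exp\big((2r+2\kappa\theta u+\kappa^2u^2)t\big).
\]
The rate is less than $\lambda$, because the affine solution has finite variance.

For the other agents, and for agent 1 at non-regular states, the mean and variance are the affine ones, and \eqref{eq:GH} holds with $(g_0,\Sigma_0,u)$. In every case $H$ has at most quadratic growth. Together with Step 1, this proves admissibility.

\medskip\noindent\textbf{Step 3. Deviations.}
Suppose that agent $i$ deviates. If $R_i=0$, her objective is $-\gamma_i$ times a variance. The profile makes this variance zero, so she cannot gain.

If $R_i\ne0$, write the initial value of $\sigma(\pi_i-\phi_i\bar\pi)$ as $R_iv$. This exposure is a continuous process during the deviation, and a deviation by agent 1 does not move the signal. The functions $G$ and $H$ are smooth near the initial point. The probability of leaving a fixed neighborhood of it before $t+\epsilon$ is $O(\epsilon^4)$. Hence the first two moments of $Z_i(\tau)$ change by $\epsilon$ times the right-hand sides of \eqref{eq:GH}, up to $o(\epsilon)$. It follows that
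\[
J_i(\pi^\epsilon)-J_i(\widehat\pi)=2\gamma_iR_i^2\,\epsilon\,[\cH(v)-\cH(\widehat v)]+o(\epsilon)\le o(\epsilon).
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Choose the unit of time so that $T_0=1$, and let $s=1-t$. We construct nonzero solutions of \eqref{eq:w} on $[0,1]$ that vanish to infinite order at $s=0$.

By Assumption \ref{as:2}, $cs\le|m(s)|\le Cs$. Let $m_0=\partial_sm(0)$, and let $\alpha_0,\chi_0,\tilde a_0$ be the values at $s=0$. We have $\alpha_0>0$ and $\chi_0\ne0$. Replacing $D$ by $-D$ changes the signs of the first-order terms, so we may assume $\chi_0>0$. Positive constants $c,C$ never depend on the indices $k,j,j_0$ below.

\medskip\noindent\textbf{Step 1. The linear equation.}
Write $f=\sum_kf_k(s)e^{\ii kD}$, and let $M_k(s)$ be the matrix of $L$ on mode $k$. For $k\ge1$, put
\[
h=k^{-1/2},\qquad \rho=s/h,\qquad \tilde m=m/h,\qquad \Delta_k=\diag(1,h).
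\]
By \eqref{eq:L},
\begin{equation}\label{eq:sym}
k^{-1}\Delta_k^{-1}M_k\Delta_k=-\frac{\tilde m^2}{2}I-
\begin{pmatrix}\ii\alpha\chi&\alpha\tilde m\\ \ii\chi\tilde m&0\end{pmatrix}
+mE_1(s)+hE_2(s,h),
\end{equation}
where $E_1,E_2$ are smooth. The Hermitian part of \eqref{eq:sym} is at most $-\tilde m^2/2+C(1+|\tilde m|)$. So there is $\rho_1$ such that
\begin{equation}\label{eq:diss}
\text{the Hermitian part of \eqref{eq:sym} is at most }-c\rho^2\text{ when }\rho\ge\rho_1 .
\end{equation}

For $\rho\in[0,\rho_1]$ and large $k$, the matrix \eqref{eq:sym} equals $A_0(\rho)+hA_1(\rho,h)$ with $A_1$ smooth. Here $A_0$ consists of the first two terms of \eqref{eq:sym}, with $(\alpha,\chi,\tilde m)$ replaced by $(\alpha_0,\chi_0,m_0\rho)$. Its eigenvalues are
\[
\omega_\pm(\rho)=\alpha_0\chi_0\Big(-\frac y2-\frac\ii2\pm\sqrt{\ii y-\tfrac14}\Big),\qquad y=\frac{m_0^2\rho^2}{\alpha_0\chi_0},
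\]
where the root lies in the closed first quadrant. They are smooth and distinct, and
\[
\re\omega_-\le\min(0,\re\omega_+),\qquad |\omega_+|\le C\rho^2 .
\]
The imaginary part of the root is $\beta_y=\big(\frac18+\frac12\sqrt{y^2+1/16}\big)^{1/2}$, and its real part is $y/(2\beta_y)$. The function $\beta_y$ increases from $1/2$ and equals $1$ at $y=\sqrt3$. Let $\rho_*$ correspond to $y=\sqrt3$, and enlarge $\rho_1$ so that $\rho_1\ge2\rho_*$. Then $\re\omega_+$ is $\rho^2(\rho_*-\rho)$ times a positive continuous function. With $\Omega(\rho)=\int_{\rho_*}^\rho\omega_+$, we obtain
\begin{align}
\re\Omega(\rho)&\le-c(\rho-\rho_*)^2 &&(0\le\rho\le\rho_1),\label{eq:gauss}\\
\re\big(\Omega(\hat\rho)-\Omega(\rho)\big)&\ge c\hat\rho^{\,3} &&(0\le2\rho\le\hat\rho\le\rho_*).\label{eq:cubic}
\end{align}
Put $\zeta=e^{\ii\pi/6}$ and $m_*=m_0\rho_*$. At $\rho_*$, an eigenvector for $\omega_+$ is
\begin{equation}\label{eq:vec}
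\big(1,\,-\ii m_*/(\alpha_0\zeta)\big)^\top,\qquad\text{since}\quad m_*^2=\sqrt3\,\alpha_0\chi_0\quad\text{and}\quad \zeta^2+\ii\zeta=\ii\sqrt3 .
\end{equation}

The following lemma is a case of Birkhoff's asymptotic integration \cite{Bi}. We include the proof.

\begin{lemma}\label{le:wkb}
There are $k_0$ and a smooth invertible matrix $P(\rho)$, whose columns are eigenvectors of $A_0$ for $\omega_+$ and $\omega_-$, with the following property. For $k\ge k_0$, the equation $\partial_sf=M_kf$ has on $\rho\in[0,\rho_1]$ a fundamental matrix
\[
\Delta_kP_k(\rho)\diag\Big(e^{h^{-1}\int_{\rho_*}^\rho\omega_+},\,e^{h^{-1}\int_{\rho_*}^\rho\omega_-}\Big),\qquad P_k=P+O(h).
\]
The first column of $P(\rho_*)$ may be taken to be \eqref{eq:vec}.
\end{lemma}
\begin{proof}
The vector $\Delta_k^{-1}f$ solves $h\partial_\rho=A_0+hA_1$. Diagonalize $A_0$ by a smooth $P$. Rescale its columns so that $P^{-1}A_1(\cdot,0)P-P^{-1}\partial_\rho P$ has zero diagonal. This leaves one constant factor free in each column. Since $\omega_+\ne\omega_-$, a further substitution $I+hP_1(\rho)$ removes the off-diagonal part. The system becomes
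\[
\partial_\rho x=\big(h^{-1}\diag(\omega_+,\omega_-)+O(h)\big)x .
\]
Take the solution with $x(0)=e_1$ and divide it by $\exp(h^{-1}\int_0^\rho\omega_+)$. The result solves a Volterra equation with kernel $O(h)$, because $\re\omega_-\le\re\omega_+$. So it equals $e_1+O(h)$. For the second column, start from $x(\rho_1)=e_2$ and integrate to the left.
\end{proof}

For $k\ge k_0$ and $\rho\le\rho_1$, define the wave
\[
W_k(s,D)=e^{\Omega(\rho)/h+\ii kD}\,\Delta_kP_k(\rho)e_1 .
\]
It solves $\partial_sW_k=LW_k$ and peaks near $\rho=\rho_*$. Let $\Psi_k$ be $h$ times the first row of $(\Delta_kP_k)^{-1}$. Since $A_0(0)=\diag(-\ii\alpha_0\chi_0,0)$ and $\omega_+(0)=0$, the first row of $P(0)^{-1}$ is $(0,l_0)$ with $l_0\ne0$. Therefore
\begin{equation}\label{eq:Psi}
\Psi_k=\big(O(s+k^{-1}),\ l_0+O(\rho+h)\big).
\end{equation}
For a source $F$, define the moment
\[
\fm_k(F)=\int_0^{\rho_*h}e^{(\Omega(0)-\Omega(\rho))/h}\,\Psi_k(s)F_k(s)\,\dd s .
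\]
It measures how strongly $F$ excites the growing wave of frequency $k$.

\medskip\noindent\textbf{Step 2. Function spaces.}
Let $j_0$ be large. For $j\ge j_0$, put
\[
K_j=4^j,\qquad s_j=\rho_*2^{-j},\qquad I_j=\{k\in\mathbb N:K_j^{0.7}\le k<K_{j+1}^{0.7}\}.
\]
Define the weights
\[
\delta=\exp(-K_{j_0}^{0.4}),\qquad \cE(s)=\delta e^{-\log^2s},\qquad \cE_j=\cE(s_j),\qquad \varpi_k=\exp\big(\log^{3/2}(e+|k|)\big).
\]
For real functions with continuous Fourier coefficients, set
\[
\|f\|_p=\sum_k\varpi_k\sup_{0<s\le1}\cE(s)^{-p}|f_k(s)|,\qquad \tn f_p=\|f\|_p+\|f'\|_p+\|f''\|_p .
\]
These are complete norms. The function $\log^{3/2}(e+x)$ is positive and concave on $[0,\infty)$, so $\varpi_{k+l}\le\varpi_k\varpi_l$. Also $\cE$ is increasing and at most $\delta$. Hence, for $\hat p\ge0$,
\begin{equation}\label{eq:alg}
\|f\hat f\|_{p+\hat p}\le\|f\|_p\|\hat f\|_{\hat p},\qquad \|f\|_p\le\delta^{\hat p}\|f\|_{p+\hat p}.
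\end{equation}

Call a factor \emph{negligible} if it is at most $C\exp(C|\log s|^{3/2}+CK_{j_0}^{0.35})$. Powers of $1/s$ are negligible. For any fixed $\eta>0$, a negligible factor is at most $\cE(s)^{-\eta}$ on $(0,1]$ once $j_0$ is large. We also need, for $s,\hat s\in(0,1]$ and $0\le p\le3$,
\begin{equation}\label{eq:weight}
e^{-c(\hat s/s)^3}\cE(\hat s)^p\le e^{C|\log s|^{3/2}}\cE(s)^p .
\end{equation}
This is clear for $\hat s\le s$. For $x=\hat s/s\ge1$, it follows from $\cE(\hat s)/\cE(s)\le e^{2x|\log s|}$ by maximizing over $x$.

\medskip\noindent\textbf{Step 3. Sources with vanishing moments are not amplified.}

\begin{lemma}\label{le:lin}
Fix $p\in[1,3]$ and $\eta\in(0,1)$, and let $j_0$ be large. Suppose that $\fm_k(F)=0$ for all $k\ge K_{j_0}^{0.7}$. Then the solution of $\partial_sf=Lf+F$, $f(0)=0$, satisfies $\tn f_{p-\eta}\le\|F\|_p$.
\end{lemma}
\begin{proof}
By conjugation it suffices to consider $k\ge0$. Normalize so that $|F_k|\le\cE^p$. We first prove that, up to a negligible factor,
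\begin{equation}\label{eq:crude}
|f_k(s)|\le(1+k)^{1/2}\cE(s)^p .
\end{equation}
For $k<k_0$ this follows from Gronwall's inequality. For $k\ge k_0$ and $\rho\le\rho_1$, write $f_k=\Delta_kP_k(x_+,x_-)^\top$. Then
\[
\partial_sx_+=k\omega_+x_++k^{1/2}\Psi_kF_k,\qquad \partial_sx_-=k\omega_-x_-+O(k^{1/2}|F_k|).
\]
Since $\re\omega_-\le0$, we have $|x_-|\le Ck^{1/2}\cE^p$. If $k<K_{j_0}^{0.7}$, the propagator for $x_+$ is at most $e^{C\sqrt k}$, which is negligible. Otherwise, the moment condition says that $x_+=0$ at $\rho=\rho_*$, and there are three ranges.
\begin{itemize}
\item For $s\le k^{-2/3}$, integrate from $0$. The propagator is at most $\exp(Ck^2s^3)\le C$.
\item For $k^{-2/3}\le s\le\rho_*h$, integrate from $\rho_*h$ to the left. The propagator from $\hat s$ to $s$ is at most $1$. For $\hat s\ge2s$, it is at most $e^{-ck^2\hat s^3}\le e^{-c(\hat s/s)^3}$ by \eqref{eq:cubic}. Now use \eqref{eq:weight}.
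\item For $\rho_*\le\rho\le\rho_1$, integrate from $\rho_*h$ to the right, where $\re\omega_+\le0$.
\end{itemize}
For $\rho\ge\rho_1$, \eqref{eq:diss} shows that $|\Delta_k^{-1}f_k|$ increases by at most $k^{1/2}\int|F_k|$. This proves \eqref{eq:crude}.

Next we gain derivatives, for $k\ge1$. Each component of $f_k$ solves a scalar equation $\partial_sx=-\frac12m^2k^2x+\varphi$. By \eqref{eq:L}, the two forcing terms satisfy
\[
|\varphi_2|\le Ck|f_k|+|F_k|,\qquad |\varphi_1|\le Ck|f_k|+Ck^2|f_{k,2}|+|F_k| .
\]
We have $\int_{\hat s}^sm^2\ge cs^2(s-\hat s)$. So if $|\varphi|$ is bounded by an increasing function $\Phi$, then $|x(s)|\le Cs^{-2}k^{-2}\Phi(s)$. Apply this to the second component and then to the first. A bound for $f_k$ with the factor $k^\mu$ improves to one with the factor $k^{\max(\mu-1,-2)}$, and the exponent of $\cE$ decreases by an arbitrarily small amount. Three rounds take $\mu=1/2$ to $\mu=-2$. Summing over $k$ proves the lemma.
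\end{proof}

\medskip\noindent\textbf{Step 4. Two high waves excite a low one.}
Fix a smooth $\psi$ with values in $[0,1]$, supported in $(3/4,5/4)$ and equal to $1$ on $[7/8,9/8]$. Put $\psi_j(s)=\psi(s/s_j)$. These cutoffs have disjoint supports. We extend $\cN$ complex-bilinearly.

\begin{lemma}\label{le:int}
Let $j_0$ be large and $j\ge j_0$. For $k\in I_j$, the number
\[
\Gamma_k=\fm_k\big(2\psi_j^2\,\cN(\overline{W_{K_j}},W_{K_j+k})\big)
\]
satisfies $|\Gamma_k|\ge1$. Moreover, $\int2\psi_j^2\,\cN_2(\overline{W_{K_j}},W_{K_j})\,\dd s\ge1$.
\end{lemma}
\begin{proof}
Write $K=K_j$ and let $k\in I_j\cup\{0\}$. All limits are taken as $j\to\infty$, uniformly in $k$. We have
\[
2\cN(\overline{W_K},W_{K+k})=e^{\Theta(s)+\ii kD}(n_1,n_2)^\top,\qquad
\Theta=\sqrt K\;\overline{\Omega(s\sqrt K)}+\sqrt{K+k}\;\Omega(s\sqrt{K+k}).
\]
On the support of $\psi_j$, we have $m=O(K^{-1/2})$. Without its exponential factor, each wave has $w_1=O(1)$ and $w_2=O(K^{-1/2})$, and each derivative contributes a factor $O(K)$. Thus
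\[
\ell_1=mw_2''-\chi w_1'+O(K^{1/2})=O(K).
\]
By \eqref{eq:N}, $n_1=O(K^{5/2})$ and $n_2=O(K^2)$. Only the terms $\tilde a^{-1}\ell_1(mw_1''+\alpha w_2'')$ and $(2\tilde a)^{-1}\ell_1^2$ reach these orders.

Put $s=s_j+K^{-3/4}x$, with $x$ bounded. By \eqref{eq:vec}, both waves have
\[
\ell_1=\chi_0K\big(\ii\sqrt3/\zeta-\ii+o(1)\big)=\chi_0K(\zeta+o(1)),\qquad
mw_1''+\alpha w_2''=-m_*K^{3/2}\big(1-\ii/\zeta+o(1)\big).
\]
Now $|\zeta|=1$, and $\bar\zeta(1-\ii/\zeta)=-\ii$ has zero real part. Therefore
\begin{equation}\label{eq:n}
n_1=o(K^{5/2}),\qquad n_2=\chi_0^2\tilde a_0^{-1}K^2(1+o(1)).
\end{equation}

Next expand $\Omega$ at $\rho_*$. Its two arguments are $\rho_*+K^{-1/4}x$ and $\rho_*+K^{-1/4}x+O(K^{-0.3})$. Since $\omega_+(\rho_*)$ is purely imaginary, the linear terms of $\Theta$ add up to $\omega_+(\rho_*)ks$ plus an imaginary constant. Also $kK^{-3/4}\to0$. Hence, for a real number $\vartheta$ independent of $x$,
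\[
\Theta=\ii\vartheta-c_*x^2+o(1),\qquad c_*=-\re\partial_\rho\omega_+(\rho_*)>0 .
\]
By \eqref{eq:gauss}, $\re\Theta\le-cx^2$ on the whole support of $\psi_j$.

Let $k\in I_j$. On that support, $s\sqrt k=O(K^{-0.15})$ and $k^2s^3=O(K^{-0.1})$. So the support lies in the range of integration of $\fm_k$, and the exponential factor in $\fm_k$ is $1+o(1)$. By \eqref{eq:Psi}, $\Psi_k=(O(K^{-1/2}),\,l_0+o(1))$. Dominated convergence and \eqref{eq:n} now give
\[
K^{-5/4}|\Gamma_k|\longrightarrow|l_0|\,\chi_0^2\tilde a_0^{-1}\sqrt{\pi/c_*}>0 .
\]
For $k=0$, both $\Theta$ and $n_2$ are real. The same computation without $\Psi_k$ proves the second claim.
\end{proof}

\medskip\noindent\textbf{Step 5. The ansatz.}
Fix a sequence $\iota_j\in\{1,2\}$, $j\ge j_0$. The solution will be
\[
w=w^c+w^b+w^r,
\]
a sum of carrier waves, side waves and a remainder. The carriers are
\[
w^c=\sum_j\iota_j\cE_j\psi_j\,2\re W_{K_j}.
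\]
The other two parts depend on an unknown real source $F$ with $\|F\|_{2.9}\le1$. The side waves are chosen to cancel its moments:
\[
w^b=\sum_j\sum_{k\in I_j}\psi_j\,2\re(\mathfrak b_kW_{K_j+k}),\qquad
\mathfrak b_k=-\frac{\fm_k(F)}{\iota_j\cE_j\Gamma_k}\quad(k\in I_j).
\]

We estimate these parts. Put $F_k^*=\sup_s\cE^{-2.9}|F_k|$. By \eqref{eq:cubic} with $\rho=0$ and by \eqref{eq:weight},
\[
|\fm_k(F)|\le CF_k^*\int_0^1e^{-ck^2s^3}\cE(s)^{2.9}\dd s\le F_k^*\,\cE(k^{-2/3})^{2.899}.
\]
For $k\in I_j$ we have $|\log k^{-2/3}|\ge\frac7{15}\log K_j$, while $|\log s_j|=\frac12\log K_j+O(1)$. Since $2.899\,(14/15)^2>2.52$, it follows for large $j_0$ that
\[
|\fm_k(F)|\le F_k^*\cE_j^{2.52},\qquad |\mathfrak b_k|\le F_k^*\cE_j^{1.52}.
\]
On the support of $\psi_j$ the waves are bounded, and $K_j$, $\varpi_{2K_j}$ and $(\cE/\cE_j)^{\pm1}$ are negligible. Hence
\begin{equation}\label{eq:cb}
\tn{w^c}_{0.99}\le1,\qquad \tn{w^b}_{1.5}\le\|F\|_{2.9}.
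\end{equation}
The waves solve the linear equation, so $\partial_s-L$ acts only on the cutoffs. On the support of $\partial_s\psi_j$, \eqref{eq:gauss} bounds the waves by $Ce^{-c\sqrt{K_j}}$. This is at most $\cE_j^4$, because $\log(1/\cE_j)=K_{j_0}^{0.4}+\log^2s_j$. Therefore
\begin{equation}\label{eq:comm}
\|(\partial_s-L)w^c\|_3\le1,\qquad \|(\partial_s-L)w^b\|_3\le\|F\|_{2.9}.
\end{equation}

We claim that, for every $k\ge K_{j_0}^{0.7}$,
\begin{equation}\label{eq:mom}
\fm_k\big(\cN(w^c,w^c)\big)=0,\qquad \fm_k\big(2\cN(w^c,w^b)+F\big)=0 .
\end{equation}
Different levels $j$ do not interact, since their supports are disjoint. At level $j$, the positive frequencies of the two products either lie in $I_j$ or are at least $2K_j$. A term of frequency $k\ge2K_j$ has zero moment, because
\[
\rho_*k^{-1/2}\le s_j/\sqrt2<3s_j/4 .
\]
The term of frequency $k\in I_j$ occurs only in $2\cN(w^c,w^b)$, and its moment is $\iota_j\cE_j\mathfrak b_k\Gamma_k=-\fm_k(F)$. The sets $I_j$ partition the integers $k\ge K_{j_0}^{0.7}$, so \eqref{eq:mom} follows.

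Let $w^r=w^0+w^F$, where both terms vanish at $s=0$ and
\[
(\partial_s-L)w^0=\cN(w^c,w^c),\qquad (\partial_s-L)w^F=2\cN(w^c,w^b)+F .
\]
By \eqref{eq:alg} and \eqref{eq:cb}, these sources are bounded in $\|\cdot\|_{1.98}$ and $\|\cdot\|_{2.49}$ respectively. Lemma \ref{le:lin} and \eqref{eq:mom} give
\begin{equation}\label{eq:r}
\tn{w^0}_{1.97}\le C,\qquad \tn{w^F}_{2.4}\le C\|F\|_{2.9}.
\end{equation}
The terms $w^b$ and $w^F$ are linear in $F$, while $w^c$ and $w^0$ do not depend on $F$.

\medskip\noindent\textbf{Step 6. The fixed point.}
The function $w$ solves \eqref{eq:w} if $F=\mathcal T(F)$, where
\[
\mathcal T(F)=\big(N(w)-\cN(w,w)\big)+2\cN(w^c,w^r)+\cN(w^b+w^r,w^b+w^r)-(\partial_s-L)(w^c+w^b).
\]
The first term is a power series in $(w,w',w'')$ that starts at degree three. Its coefficients of degree $l$ are bounded by $C^l$, uniformly in $s$. Since $\tn w_{0.99}\le C$, \eqref{eq:alg} shows that the series converges in $\|\cdot\|_{2.97}$ for small $\delta$.

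By \eqref{eq:alg}, \eqref{eq:cb}, \eqref{eq:comm} and \eqref{eq:r}, the four terms of $\mathcal T$ are bounded in the norms with exponents $2.97$, $2.96$, $3$ and $3$. The same multilinear estimates apply to differences. So on the unit ball of $\|\cdot\|_{2.9}$,
\[
\|\mathcal T(F)\|_{2.96}\le C,\qquad \|\mathcal T(F)-\mathcal T(\hat F)\|_{2.96}\le C\|F-\hat F\|_{2.9}.
\]
Since $\|\cdot\|_{2.9}\le\delta^{0.06}\|\cdot\|_{2.96}$, the map $\mathcal T$ is a contraction of this ball for large $j_0$, uniformly in $(\iota_j)$. Its fixed point gives a solution $w$ of \eqref{eq:w}.

\medskip\noindent\textbf{Step 7. Conclusion.}
The weight $\varpi_k$ dominates every power of $k$. So each derivative of $w$ in $D$ is continuous and is $O(\cE(s)^{0.99})$. Equation \eqref{eq:w} expresses each time derivative as a smooth function of $s$ and of spatial derivatives, and this function vanishes when $w=0$. Hence $w$ and $q=\ell/Q$ are $C^\infty$, and each of their derivatives is $O(\cE(s)^{0.99})$. They extend smoothly by zero to $s\le0$. For large $j_0$ we have $Q>0$, $\|q\|_{C^d}\le\varepsilon$ and $|q|\le|m|/2$. Theorem \ref{th:ver}(1) now gives an equilibrium.

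At time $s_j$, the function $w^b$ has no mode $K_j$, and $w^r=O(\cE_j^{1.97})$. By \eqref{eq:vec}, the coefficient of $e^{\ii K_jD}$ in $w_2(s_j,\cdot)$ is
\[
\iota_j\cE_jK_j^{-1/2}\big(-\ii m_*/(\alpha_0\zeta)+o(1)\big),
\]
where the error tends to zero as $j_0\to\infty$, uniformly in $j$ and $(\iota_j)$. So the value function determines the sequence $(\iota_j)$, and there is a continuum of such sequences. Finally, if $q$ were independent of $D$, then by \eqref{eq:Z} the normalized mean and variance would be too. This contradicts the last display. \qed

\section{Proof of Proposition \ref{pr}}\label{app:prop}

(1) Let $s_0$ be the largest time such that $w=0$ on $[0,s_0]$, and suppose that $s_0<T_0$. On $[s_0,s_0+\eta]$, use the norms of Appendix \ref{app:main} with $\cE\equiv1$ and $\varpi_k\equiv1$. Since $w$ is smooth, $\tn w\to0$ as $\eta\to0$. In particular, \eqref{eq:w} holds on this interval for small $\eta$.

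As $|m|\ge c$, the Hermitian part of \eqref{eq:sym} is negative for all large $k$. So the propagator of $M_k$ is at most $C(1+|k|)^{1/2}$. The second half of the proof of Lemma \ref{le:lin} applies without the factors $s^{-2}$. It gives
\[
\tn w\le C\|N(w)\|\le C\tn w^2,
\]
with $C$ independent of $\eta$. Thus $w=0$ on $[s_0,s_0+\eta]$ for small $\eta$, a contradiction.

(2) We show that $w_2(1,D)>0$ for all $D$. When $\kappa=\lambda=0$, the component $(Lw)_2$ contains only derivatives of $w$. So the mean of $w_2(1,\cdot)$ is the time integral of the mean of $N_2(w)$. By \eqref{eq:cb} and \eqref{eq:r},
\[
N(w)=\cN(w^c,w^c)+O(\delta^{2.4}).
\]
By the second claim of Lemma \ref{le:int}, the mean of $w_2(1,\cdot)$ is therefore at least $\cE_{j_0}^2-C\delta^{2.4}$. For large $j_0$ we have $\cE_{j_0}^2\ge\delta^{2.1}$.

It remains to bound the nonzero modes at $s=1$. There $w^c=w^b=0$ and $w^F=O(\delta^{2.4})$. The nonzero frequencies of $w^0$ are $\pm2K_j$. They have no source on $[1/2,1]$, so by \eqref{eq:diss} their total size at $s=1$ is at most
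\[
C\sum_jK_j^{1/2}e^{-cK_j^2}\le\delta^3 .
\]
Hence $w_2(1,D)\ge\delta^{2.1}-C\delta^{2.4}>0$ for large $j_0$. The claim about the other agents is part of Theorem \ref{th:ver}. \qed

\section{Proof of Theorem \ref{th:exp}}\label{app:exp}

Let $s=-t\le0$. Equation \eqref{eq:w} now has constant coefficients. Let $\omega_*$ be the supremum of the real parts of the eigenvalues of the matrices $M_k$. If $m\ne0$, then by \eqref{eq:sym} the Hermitian part of $\Delta_k^{-1}M_k\Delta_k$ is at most $-m^2k^2/4$ for large $k$. So the supremum is attained. We first arrange that $\omega_*>0$ and that it is attained at some $k_*\ge1$.

In case (1), we may assume $\chi>0$, as in Appendix \ref{app:main}. Take a large integer $k$ and choose $\nu$ so that $m=(\alpha\chi/k)^{1/2}$. As $k\to\infty$, the matrix \eqref{eq:sym} tends to $A_0$ with $y=1$. Since $1<\sqrt3$, this limit has an eigenvalue with positive real part. Hence $\omega_*\ge ck$, while $M_0$ stays bounded. Fix such a $\nu$ with $k$ large.

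In case (2), we have $m=u=\theta$ and $g_0=\theta^2/\lambda$, and
\begin{align*}
(Lw)_1&=\theta^2\big(\tfrac12w_1''-2w_1'+w_2''+w_2'\big)-\lambda w_1,\\
(Lw)_2&=\theta^2\big(\tfrac12w_2''-w_1'-w_1\big)-\lambda w_2 .
\end{align*}
The only eigenvalue of $M_0$ is $-\lambda$. On the other hand,
\[
M_1=-\big(\lambda+\tfrac12\theta^2\big)I+\theta^2\begin{pmatrix}-2\ii&\ii-1\\-\ii-1&0\end{pmatrix}
\]
has the eigenvalue $\theta^2/2-\lambda-\ii\theta^2$, whose real part is positive.

Now use the norms of Appendix \ref{app:main} on $(-\infty,0]$, with $\cE(s)=\delta e^{\omega_*s}$ and a small $\delta>0$. For $s\ge0$ we have
\[
|e^{sM_k}|\le C(1+|k|)^{1/2}e^{3\omega_*s/2}.
\]
This follows from \eqref{eq:sym} for large $|k|$, and from the definition of $\omega_*$ for the finitely many other modes. Put $\mathcal GF(s)=\int_{-\infty}^se^{(s-\hat s)L}F(\hat s)\,\dd\hat s$. The second half of the proof of Lemma \ref{le:lin}, with constant $m\neq0$, gives $\tn{\mathcal GF}_2\le C\|F\|_2$.

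Let $\mathbf e$ be an eigenvector of $M_{k_*}$ whose eigenvalue $\omega$ has real part $\omega_*$. Set
\[
w^c=\delta\re\big(e^{\omega s+\ii k_*D}\mathbf e\big),\qquad\text{so that}\quad\tn{w^c}_1\le C .
\]
By \eqref{eq:alg}, for a large constant $C_1$ and all small $\delta$, the map $f\mapsto\mathcal GN(w^c+f)$ preserves the ball $\tn f_2\le C_1$. Its Lipschitz constant there is $O(\delta)$. The fixed point gives a solution $w=w^c+O(\delta^2e^{2\omega_*s})$ of \eqref{eq:w}.

This solution is smooth, as in Step 7 of Appendix \ref{app:main}, and $|q|\le C\delta e^{-\omega_*t}$. Theorem \ref{th:ver}(2) gives an equilibrium. The behavior of $w$ as $s\to-\infty$ shows that $w$ depends on $D$, and that different values of $\delta$ give different $w$. A strategy determines its conditional mean and variance, so these equilibria are non-affine and pairwise distinct. \qed

\end{document}
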